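# Conditional quadratic lower bounds for mixed-integer bipartite covers and transshipment over time

Claude

*Autonomous unpublished manuscript*

January 2027 (research note)

**Abstract**

Kriebel proved that optimization and hull membership for rational mixed-integer bipartite covers take polynomial time. We bound the polynomial from below. Consider instances with $m$ edges whose common denominator $k$ and number $|I|$ of integer variables are at most $m^\alpha$, where $0<\alpha\le1$. Under the Strong Exponential Time Hypothesis (SETH), both problems need time $m^{1+\alpha-o(1)}$. The corresponding hypothesis for general circuits suffices, and a deterministic algorithm saving every power of $\log m$ would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. For optimization, a known network formulation attains the exponent. The same lower bounds hold for single-sink transshipment over time with integer horizon at most $m^\alpha$, where time expansion attains the exponent. If $k$ is unrestricted, the SETH bound for optimization persists at pathwidth 21. Finally, optimal values have certificates checkable in time about $|I|m$ for every $k$. Under nondeterministic SETH, deterministic reductions from satisfiability therefore cannot give a larger exponent for optimization.

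## 1 Problem and contribution

Take a bipartite graph with classes $U,V$, edge set $E$, $n$ vertices, $m$ edges and no isolated vertex. For $I\subseteq U\cup V$ and demands $b\in\frac1k\mathbb Z^E$, put

$$S=\{x\in\mathbb R^n:\ x_u+x_v\ge b_{uv}\ (uv\in E),\ \ x_i\in\mathbb Z\ (i\in I)\}.$$

We study three problems.

1. *Optimization:* compute $\min_{x\in S}c^Tx$ for an integral objective $c$ bounded below on $S$.
2. *Membership:* decide whether a rational point lies in $\operatorname{conv}(S)$.
3. *Transshipment over time:* decide whether given integer supplies can all reach a single sink by an integer time $T$. The network has $m$ arcs with nonnegative integer capacities and transit times; see [6] for the model.

Throughout, $L$ bounds the bit length of $m$ and of each input number, including $k$.

Kriebel [1] solves the first two problems in polynomial time. If no variable or every variable is integer, optimization is a single minimum-cost flow problem and takes time $m^{1+o(1)}L^{O(1)}$ [3]. We show that, conditionally, the mixed problem is harder. SETH [8] asserts that there is no $\delta>0$ for which CNF satisfiability on $N$ variables takes time $O(2^{(1-\delta)N})$ at every fixed clause width.

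**Theorem 1.** *Fix a rational $\alpha\in(0,1]$. Consider optimization or membership with $k,|I|\le m^\alpha$, or transshipment over time with $T\le m^\alpha$ and at most $m^\alpha$ sources.*

*(a) If one of these problems can be solved in time $m^{1+\alpha-\varepsilon}L^{O(1)}$ for some $\varepsilon>0$, then satisfiability of circuits with $N$ inputs and $s\ge N$ gates can be decided in time $2^{(1-\delta)N}s^{O(1)}$ for some $\delta>0$. In particular, SETH fails.*

*(b) If one of them can be solved deterministically in time $m^{1+\alpha}L^{O(1)}/(\log m)^{\omega(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

**Theorem 2.** *Assume SETH, and fix a rational $\alpha\in(0,1]$ and $\varepsilon>0$. With $k$ unrestricted, optimization has no $m^{1+\alpha-\varepsilon}L^{O(1)}$-time algorithm on instances with $|I|\le m^\alpha$ and pathwidth at most 21.*

**Theorem 3.** *The optimal value of any optimization instance can be*

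*(a) computed deterministically in time $(km)^{1+o(1)}L^{O(1)}$;*

*(b) verified deterministically, from a certificate, in time $(|I|+1)\,mL^{O(1)}$.*

Thus, under SETH, the optimal exponent for optimization in Theorem 1 is exactly $1+\alpha$. The same is true for transshipment, which one maximum flow solves in a time-expanded network with $O(Tm)$ arcs. Strong separation decides membership and so inherits its lower bounds.

Earlier running-time results for these problems are upper bounds. Besides [1], they include the network formulation of Conforti, Di Summa, Eisenbrand and Wolsey [2], the transshipment algorithm of Hoppe and Tardos [5], and its acceleration in [7]. We know of no earlier superlinear time lower bound for any of the three problems. Theorem 3(a) merely combines [2] and [3].

Several ingredients have precedents. Splitting the variables of a formula is due to Williams [10]. The closest lower bounds we know concern computing many maximum flows in one graph [11], and the link between logarithmic savings and circuit lower bounds follows [9, 12]. Geometric weights were used to simulate circuits by flows in [13]. The masked AND gate in Section 3 comes from side-channel cryptography [14]. The folding in Section 4 is in the spirit of the counting networks of [15], and Lemma 7 is a continuous version of the terminal-splitting idea of [5]. Our contribution is the reductions and the certificate for covers.

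## 2 Selectors and gate networks

Fixing the integer coordinates of $S$ leaves a linear program with a totally unimodular matrix. Hence an integral objective bounded below attains its minimum at a point of $\frac1k\mathbb Z^n$.

A *$k$-system* has variables $y_v\in[0,k]$, some of which are *switches* restricted to $\{0,k\}$. Its constraints are differences $y_u-y_v\ge\beta$ and one-variable bounds, all with integer right-hand sides. Its size is the number of variables plus the number of constraints.

**Lemma 4.** *For a feasible $k$-system with $r$ switches, minimization of an integral objective and hull membership reduce to the corresponding cover problems with denominator $k$ and $|I|=r+1$. The number of edges is at least the number of variables and at most linear in the size. Bit lengths grow by a constant factor and an additive $O(\log km)$.*

*Proof.* Introduce a reference $y_o=0$ and write all bounds, including $0\le y_v\le k$, as differences with $y_o$. For every $v$, including $o$, create vertices $v^+\in U$ and $v^-\in V$ joined by an edge of demand zero. Replace $y_u-y_v\ge\beta$ by an edge $u^+v^-$ of demand $\beta/k$, keeping only the strongest of any parallel edges. Let $I$ consist of $o^+$ and the vertices $v^+$ of the switches. Put

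$$\Gamma(x)=\sum_v(x_{v^+}+x_{v^-})\ge0,\qquad y_v(x)=k(x_{v^+}-x_{o^+}).$$

A cover with $\Gamma(x)=0$ gives a solution $y(x)$ of the system. Conversely, a solution $y$ lifts to such a cover by $x_{v^\pm}=\pm y_v/k$. Both maps are linear, and a convex combination of covers with $\Gamma=0$ uses only covers with $\Gamma=0$. So a point lies in the hull of the system exactly when its lift lies in $\operatorname{conv}(S)$.

For an objective $a$, put $K=k\|a\|_1$ and $c^Tx=a^Ty(x)+(2k+1)K\Gamma(x)$. The edges encoding $0\le y_v\le k$ give $|y_v(x)|\le k(1+\Gamma(x))$ on $S$. Therefore

$$c^Tx\ge-K+2kK\Gamma(x),$$

and $c$ is bounded below. A cover in $\frac1k\mathbb Z^n$ with $\Gamma(x)>0$ has $\Gamma(x)\ge1/k$. It costs at least $K$, which is at least the optimum of the system. The two optimal values agree. $\square$

**Selectors.** Take switches $p_1\ge\dots\ge p_{q-1}$ and constants $p_0=k$, $p_q=0$. The *state* of a solution is the unique $j\in\{0,\dots,q-1\}$ with $p_j=k$ and $p_{j+1}=0$. For integers $0\le h_0\le\dots\le h_{q-1}\le k$, the constraints

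$$p_i-k+h_i\ \le\ y\ \le\ p_{i+1}+h_i\qquad(0\le i<q)\tag{1}$$

hold in state $j$ exactly when $y=h_j$. Moreover, every function $\varphi$ of the state is affine in the switches:

$$\varphi(j)=\varphi(0)+\sum_{i=1}^{q-1}\bigl(\varphi(i)-\varphi(i-1)\bigr)p_i/k.\tag{2}$$

**Gates.** A *gate network* starts from input variables and adds variables one at a time. Each new variable $z$ has two operands, each an earlier variable plus an integer; we say that $z$ *reads* those variables. A *max variable* is constrained to be at least both operands and has sign $\sigma_z=1$. A *min variable* is constrained to be at most both operands and has sign $\sigma_z=-1$. For fixed inputs, the *intended values* $\hat z$ are obtained by evaluating the maxima and minima in order.

**Lemma 5.** *Fix the inputs of a gate network, and let $\lambda$ be a function of its variables that is 1-Lipschitz in each. Suppose that positive weights on the non-input variables satisfy*

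$$w_z\ge1+2\sum_{z'\text{ reads }z}w_{z'}.\tag{3}$$

*Then the intended values minimize $\lambda+\sum_z\sigma_zw_zz$ subject to the gate constraints.*

*Proof.* At a feasible point put $e_z=|z-\hat z|$, which is zero for inputs. Let $\eta_z$ be the sum of $e_y$ over the variables $y$ read by $z$. Let $\tilde z$ be the maximum or minimum, as appropriate, of the actual operands. Then $|\tilde z-\hat z|\le\eta_z$, and feasibility gives $\sigma_z(z-\tilde z)=|z-\tilde z|\ge e_z-\eta_z$. Hence $\sigma_z(z-\hat z)\ge e_z-2\eta_z$. The objective exceeds its intended value by at least

$$\sum_ze_z\Bigl(w_z-1-2\sum_{z'\text{ reads }z}w_{z'}\Bigr)\ge0.\qquad\square$$

Suppose the non-input variables have levels $1,\dots,D$, and each is read by at most $R$ variables, all of higher level. Then giving weight $(2R+1)^{D-t}$ to level $t$ satisfies (3).

## 3 Circuits, masking and transshipment

Circuits consist of two-input AND gates and free negations.

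**Lemma 6.** *Let $C$ have $\ell\ge1$ inputs, $s\ge1$ gates and depth $D$. For each of the three problems one can construct, in time $mL^{O(1)}$, an instance whose answer determines whether $C$ is satisfiable. It has*

$$s\le m=O(s+\ell2^\ell),\qquad L=O(\ell+D\log(2s)).$$

*Its parameters $k$ and $|I|$, or its horizon and number of sources, are at most $2^{\ell+3}$.*

*Proof.* List the assignments as $\xi^0,\dots,\xi^{q-1}$, with $q=2^\ell$, and put $k=q$. In state $j$, a bit $\beta$ will be represented by the number $j+\beta\in[0,k]$. Each wire has two *rails*, variables that represent its value on $\xi^j$ and the negation of that value.

For any sequence of bits $\beta_j$, the numbers $j+\beta_j$ are nondecreasing. So (1) fixes all $2\ell$ input rails correctly in every state. If an AND gate has operand rails $y,\bar y$ and $z,\bar z$, its own rails are $\min(y,z)$ and $\max(\bar y,\bar z)$. These operations commute with adding $j$, so one copy of the circuit serves all $q$ states.

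**Optimization.** For each AND gate $g$, create a min variable and a max variable for each of the pairs

$$(y,z),\quad(y,\bar z),\quad(\bar y,z),\quad(\bar y,\bar z).$$

Two of these eight variables are the rails of $g$. Give all eight the depth of $g$ as their level, and the corresponding weight $w_g$ with $R=8s$.

In every state exactly two of the four pairs hold different bits. The intended value of $\sum\sigma_zw_zz$ is therefore the constant $\mathcal E=2\sum_gw_g$. Let $t,\bar t$ be the output rails and take $\lambda=\bar t-t$. By Lemma 5, the minimum in state $j$ is $\mathcal E+1-2C(\xi^j)$. So the overall minimum is $\mathcal E-1$ if $C$ is satisfiable and $\mathcal E+1$ otherwise. Apply Lemma 4.

**Membership.** We would like to query the average of the intended points, but computing it requires the acceptance probability of every gate. We first modify the circuit so that these probabilities are known.

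Take uniform independent inputs $X_1,\dots,X_\ell,r,r',r''$ and define $\xi_i=X_i\oplus r$. Then $\xi,r,r',r''$ are also uniform and independent. For each wire $f=f(\xi)$ of $C$, the new circuit computes $f\oplus r$. This is immediate for inputs and negations. For an AND gate with operands $f,g$, compute

$$F=f\oplus r,\qquad G=(g\oplus r)\oplus(r\oplus r'),$$

$$fg\oplus r=\Bigl(\bigl(((r''\oplus FG)\oplus Fr')\oplus rG\bigr)\oplus rr'\Bigr)\oplus(r\oplus r'').$$

The identity follows from $f=F\oplus r$ and $g=G\oplus r'$.

Condition on $\xi$. Each new binary operation has two independent operands. Both are uniform, except in the four operations that add a product, where the product has mean $1/4$. Implement each XOR by three AND gates, all functions of its two operands. Every wire of the new circuit then has a known mean, which is a multiple of $1/8$.

Build the selector for this circuit, now with $k=q=2^{\ell+3}$, and create only the two rails of each gate. Add a final max variable $z^*$ reading the rails for $C(\xi)\oplus r$ and for $r$. Define the query point as follows:

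- the switch $p_i$ has value $q-i$;
- a rail whose bit has mean $\mu$ has value $(q-1)/2+\mu$;
- the variable $z^*$ has value $q/2$.

This agrees with the average of the $q$ intended points in every coordinate except possibly $z^*$, whose intended average is $q/2+\frac12\Pr[C(\xi)=1]$. If $C$ is unsatisfiable, the query therefore lies in the hull.

Conversely, suppose the query is the mean of a finitely supported random solution. The switch coordinates force the state to be uniform, and (1) fixes the input rails. Consider the other rails in order. Once its operands have their intended values, a rail lies on a prescribed side of its own intended value. It has the same mean as that value, so it equals it with probability one. Finally $z^*\ge\hat z^*$, and taking means gives $\Pr[C(\xi)=1]=0$. Apply Lemma 4.

**Transshipment.** For a set $X$ of sources, let $o(X)$ be the largest amount they can send to the sink by time $T$ when supplies are ignored. We use two published facts. First, with capacities $u_e$ and transit times $\tau_e$, the theorem of Ford and Fulkerson [4] and linear programming duality give

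$$o(X)=\min\Bigl\{\sum_{e=(v,w)}u_e\,(\pi_w-\pi_v-\tau_e)_+\ :\ \pi=0\text{ on }X,\ \ \pi_{\rm sink}=T\Bigr\}.\tag{4}$$

Second, by Klinz's criterion [6, Theorem 7.2], the instance is feasible exactly when every $X$ has total supply at most $o(X)$.

Return to the unmasked optimization network, discard its selector, and put $T=q=2^\ell$. Its variables become nodes. Add a sink, sources $0,\dots,q-1$, and the following arcs. Only those of the first kind have nonzero transit times.

1. From source $j$ to each input rail, an arc of infinite capacity whose transit time is the value of that rail in state $j$.
2. For each gate constraint $y\ge y'$, an arc from $y$ to $y'$ of infinite capacity.
3. For each of the four pairs of a gate $g$, an arc from its min variable to its max variable of capacity $w_g$.
4. From $t$ to $\bar t$, an arc of capacity one.
5. From each input rail to the sink, an arc of capacity $W=1+16\sum_gw_g$.

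Let $X$ be nonempty and put $j=\min X$. Sources outside $X$ have no entering arcs, so large potentials remove them from (4). A potential of finite cost obeys the gate constraints. It also keeps each input rail at or below its value in state $j$, which is at most $T$. The input rails thus act as min variables of weight $W$ with constant operands. Lemma 5 applies with $\lambda=(\bar t-t)_+$. The two rails of an input sum to $2j+1$, so

$$o(X)=W\ell\,\bigl(2(q-j)-1\bigr)+\mathcal E+1-C(\xi^j).$$

Give source $q-1$ the supply $W\ell+\mathcal E+1$, and every other source the supply $2W\ell$. Among sets with minimum $j$, the set $\{j,\dots,q-1\}$ has the largest supply, namely $o(X)+C(\xi^j)$. The instance is therefore feasible exactly when $C$ is unsatisfiable.

Finally, replace infinite capacities by the total supply plus one. Program (4) has an integral optimum, and an integral potential that pays for one of these arcs costs more than the value just computed. So no $o(X)$ changes.

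In all three constructions, the stated bounds on size and bit length follow by counting. $\square$

*Proof of Theorem 1.* Given a circuit with $N$ inputs and $s\ge N$ gates, where $N$ is large, put

$$\ell=\lfloor\alpha N/(1+\alpha)\rfloor-3.$$

Make a copy of the circuit for each assignment to its last $N-\ell$ inputs, obtaining constants from $\xi_1\wedge\neg\xi_1$. Join the outputs by a balanced tree of ORs. The result is equisatisfiable with the original. It has $\ell$ inputs, depth $O(s)$, and between $2^{N-\ell}$ and $O(2^{N-\ell}s)$ gates. Since $\ell\le N-\ell$, Lemma 6 gives instances with

$$2^{N/(1+\alpha)}\le m\le2^{N/(1+\alpha)}s^{O(1)},\qquad L=s^{O(1)},\qquad2^{\ell+3}\le m^\alpha.$$

For (a), we may assume $\varepsilon\le\alpha$. Constructing and solving the instance takes time $2^{(1-\varepsilon/2)N}s^{O(1)}$.

For (b), we have $\log_2m\ge N/2$, so the time is $2^Ns^{O(1)}/N^{\omega(1)}$. Williams [9] proved that a deterministic satisfiability algorithm with this running time on circuits of every polynomial size implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. $\square$

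For a CNF of fixed clause width, the expanded circuit can be taken to be a formula of depth $O(N)$. Then $R=4$ suffices and $L=O(\log m)$. The SETH bounds in Theorem 1 therefore hold even when all numerators and denominators are polynomially bounded.

## 4 Folding at bounded pathwidth

The preceding graphs use a separate rail for each input bit. To keep the width constant, we store a whole vector in the difference of two variables and extract its bits one at a time.

*Proof of Theorem 2.* Take a CNF with $N$ variables and $d=N^{O(1)}$ clauses. Choose $\ell$ as above and put $q=2^\ell$. For each assignment to the first $\ell$ variables, record the clauses it leaves unsatisfied as a vector $a^j\in\{0,1\}^d$, $0\le j<q$. Do the same for the remaining variables, obtaining a list $B$ of $2^{N-\ell}$ vectors. The formula is satisfiable exactly when some $a^j$ is orthogonal to some $\chi\in B$.

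For a state $j$, put $\kappa_i=2^{d-i}$ and define

$$\Delta_{d+1}=0,\qquad\Delta_i=(2a^j_i-1)(\kappa_i+\Delta_{i+1})\quad(i=d,\dots,1).$$

Backward induction gives $|\Delta_{i+1}|<\kappa_i$. So for $i\le d$ the integer $\Delta_i$ is nonzero, it is positive exactly when $a^j_i=1$, and $\Delta_{i+1}=|\Delta_i|-\kappa_i$.

Put $k=(2q+1)2^d$. Use (1) to fix two inputs at

$$v_1=(2j+1)2^d,\qquad u_1=v_1+\Delta_1.$$

Both increase with $j$ and lie in $[0,2q2^d]$. For every $\chi\in B$, attach a separate chain of gates. It starts from $u_1'=u_1$ and $v_1'=v_1$, and its stage $i\in\{1,\dots,d\}$ is

$$u_{i+1}=\max(u_i,v_i),\qquad v_{i+1}=\min(u_i,v_i)+\kappa_i,$$

$$(u'_{i+1},\,v'_{i+1})=\begin{cases}\bigl(\max(u_i',v_i'),\ \min(u_i',v_i')+\kappa_i\bigr)&\text{if }\chi_i=0,\\[2pt]\bigl(\max(u_i+1,v_i'),\ \min(u_i',v_i+1)+\kappa_i\bigr)&\text{if }\chi_i=1.\end{cases}$$

We claim that the intended values satisfy

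$$u_i-v_i=\Delta_i,\qquad u_i'-u_i=v_i'-v_i=\rho_i,$$

where $\rho_i=1$ if $a^j_h=\chi_h=1$ for some $h<i$, and $\rho_i=0$ otherwise. The first identity follows from the recursion for $\Delta_i$. For the second, a stage with $\chi_i=0$ preserves both offsets. Suppose $\chi_i=1$. If $u_i\ge v_i+1$, both new offsets are one. If $u_i\le v_i-1$, both remain $\rho_i$. This proves the claim. All intended values lie in $[0,k]$, because $\sum_i\kappa_i=2^d-1$.

Give the four variables of stage $i$ the weight $9^{d-i}$, which satisfies (3). Let $\lambda$ be the sum of $u'_{d+1}-u_{d+1}$ over all chains. The intended value of $\sum\sigma_zw_zz$ is

$$\varphi(j)=2|B|\sum_{i=1}^d9^{d-i}\Delta_{i+1}.$$

This does not depend on the vectors in $B$, so all $q$ values can be computed in time $qN^{O(1)}$. Subtract $\varphi$ from the objective using (2). By Lemma 5, the minimum in state $j$ is now the number of $\chi\in B$ that are not orthogonal to $a^j$. The overall minimum is below $|B|$ exactly when the formula is satisfiable.

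Multiply the objective by $k$ and apply Lemma 4. The instance has

$$|I|=q\le m^\alpha,\qquad m\le2^{N/(1+\alpha)}N^{O(1)},\qquad L=N^{O(1)}.$$

An algorithm with the stated running time would therefore contradict SETH.

For a path decomposition, put $o,u_1,v_1$ in every bag. Traverse consecutive pairs of switches, and then consecutive pairs of stages in each chain. A bag holds at most 11 variables, hence at most 22 vertices after the splitting in Lemma 4. $\square$

## 5 The matching algorithm and short certificates

As in [1], negate the coordinates in $V$. The constraints become $y_u-y_v\ge b_{uv}$, and the objective becomes an integral vector $a$. Boundedness gives $a^T\mathbf 1=0$.

*Proof of Theorem 3(a).* We recall the formulation of [2]. Encode $y_v\in\frac1k\mathbb Z$ by $z_{v,t}=\lfloor y_v+t/k\rfloor$ for $t\in\mathbb Z$. These are exactly the nondecreasing integer sequences with $z_{v,t+k}=z_{v,t}+1$, and $y_v=\frac1k\sum_{t=0}^{k-1}z_{v,t}$. An edge constraint becomes $z_{u,t}\ge z_{v,t+kb_{uv}}$ for $0\le t<k$. Integrality of $y_i$ becomes $z_{i,0}=z_{i,k-1}$.

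By periodicity, this is a system of $O(km)$ difference constraints with integer right-hand sides. Its linear relaxation is exact and is dual to a minimum-cost flow problem with $O(km)$ arcs and $O(L)$-bit data. The deterministic algorithm of [3] solves that problem in time $(km)^{1+o(1)}L^{O(1)}$. $\square$

The usual certificate for a submodular minimum on $r$ elements combines up to $r$ greedy vectors and needs about $r^2$ function values. Evaluating at fractional points reduces this number to $2r$.

A *staircase* is a sequence of points in which each step weakly increases one coordinate. Its *balance* for a function $F$ is the vector whose $i$th entry is the total change of $F$ over the steps in coordinate $i$.

**Lemma 7.** *Let $F$ be continuous on a box $[g,h]\subset\mathbb R^r$. If both $g$ and $h$ minimize $F$ among the corners, then some staircase from $g$ to $h$ has at most $2r-1$ steps and balance zero.*

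*Proof.* For $r=1$, take a single step. For $r\ge2$, put $J=\{2,\dots,r\}$. Write $(\theta,X)$ for the point with first coordinate $\theta$, upper values on $X\subseteq J$ and lower values on $J\setminus X$.

Let $\theta\in[g_1,h_1]$ be the largest value at which $\emptyset$ minimizes $F(\theta,\cdot)$. It exists by continuity. Some nonempty $X$ is also a minimizer at $\theta$. Indeed, take $X=J$ if $\theta=h_1$, and otherwise take a set that is a minimizer at values arbitrarily close to $\theta$ from above.

Step from $g$ to $(\theta,\emptyset)$, and let $\Delta$ be the change of $F$. By induction, continue to $(\theta,X)$ in at most $2|X|-1$ steps with balance zero.

The remaining box, from $(\theta,X)$ to $h$, involves $r-|X|$ coordinates. Add to $F$ the affine function of the first coordinate that is $0$ at $\theta$ and $\Delta$ at $h_1$. If $\theta=h_1$, then $\Delta=0$ and nothing is added. The new function has corner minimum $F(g)+\Delta$, attained at both ends. Induction gives at most $2(r-|X|)-1$ further steps. Their balance for $F$ is $-\Delta$ in the first coordinate and zero elsewhere. The three parts together have the required length and balance. $\square$

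*Proof of Theorem 3(b).* If $I=\emptyset$, use an optimal primal–dual pair. Otherwise put $r=|I|$, $A=\max(1,\|a\|_1)$ and $M=A(1+kn)$. For $\zeta\in\mathbb R^I$, define

$$\nu(y)=\sum_{uv\in E}(b_{uv}-y_u+y_v)_+,\qquad F(\zeta)=\min\{a^Ty+M\nu(y):\ y_I=\zeta\}.$$

Let LP and OPT be the relaxed and mixed optimal values. An optimal dual solution of the relaxation has entries at most $A$, so $a^Ty\ge\mathrm{LP}-A\nu(y)$ for all $y$. Thus $F$ is finite. It is submodular, being a partial minimum of a submodular function. It satisfies $F(\zeta+\mathbf 1)=F(\zeta)$, and it is $\Lambda$-Lipschitz in each coordinate for $\Lambda=A+Mm$.

For integral $\zeta$, total unimodularity gives a minimizer $y\in\frac1k\mathbb Z^n$. Hence $kF(\zeta)$ is an integer. If this minimizer has $\nu(y)>0$, then $\nu(y)\ge1/k$ and $F(\zeta)\ge\mathrm{LP}+nA$. By [1, Lemma 2], some mixed optimum lies within sup-distance $n$ of a relaxed optimum, so $\mathrm{LP}+nA\ge\mathrm{OPT}$. It follows that $\min_{\mathbb Z^I}F=\mathrm{OPT}$.

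The certificate consists of:

1. a point $p\in\mathbb Z^I$;
2. a staircase from $p$ to $p+\mathbf 1$ with at most $2r-1$ steps;
3. an optimal primal–dual pair establishing the value of $F$ at each point of the staircase.

The verifier checks these data and checks that the balance $\beta$ satisfies $\|\beta\|_1<1/k$. It then outputs $F(p)$.

*Soundness.* For $X\subseteq I$, delete the steps in coordinates outside $X$. Each retained step now occurs with the other coordinates no larger than before. By submodularity, its increment does not decrease. Therefore

$$F(p+\mathbf 1_X)-F(p)\ge\sum_{i\in X}\beta_i>-1/k,$$

and integrality of $kF$ gives $F(p+\mathbf 1_X)\ge F(p)$.

Now take any $p'\in\mathbb Z^I$, translated along $\mathbf 1$ so that $p'\ge p$. Submodularity and translation invariance give

$$F(p')+F(p)\ge F\bigl(p'\wedge(p+\mathbf 1)\bigr)+F\bigl((p'-\mathbf 1)\vee p\bigr).$$

The first term on the right is at least $F(p)$. Induction on $\|p'-p\|_\infty$ yields $F(p')\ge F(p)$. Hence $F(p)=\mathrm{OPT}$.

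*Existence and size.* By [1, §5], there is an optimal $p$ with $O(L)$-bit entries. Lemma 7 supplies a staircase of balance zero from $p$ to $p+\mathbf 1$. Round all its coordinates down to multiples of $\eta=1/(4r^2\Lambda k)$. The result is a staircase with the same ends. Each value of $F$ moves by at most $r\Lambda\eta$, so

$$\|\beta\|_1\le2(2r-1)r\Lambda\eta<1/k.$$

There are at most $2r$ linear programs, each with a totally unimodular matrix having $O(m)$ nonzero entries. They have optimal primal solutions in multiples of $\eta$ and integral optimal dual solutions, all with $O(L)$-bit entries. Checking them takes time $rmL^{O(1)}$. $\square$

## 6 Limits of the reductions, scope and validation

Nondeterministic SETH [16] asserts that there is no $\delta>0$ for which unsatisfiability can be certified in nondeterministic time $O(2^{(1-\delta)N})$ at every fixed clause width. Suppose a deterministic oracle reduction turned an optimization algorithm with running time

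$$\bigl(m\cdot\min\{k,|I|+1\}\bigr)^{1+\gamma}L^{O(1)},\qquad\gamma>0,$$

into a refutation of SETH. Its oracle calls could be answered by Theorem 3(a), or by guessing the certificates of Theorem 3(b). That would refute nondeterministic SETH. Under this hypothesis, such reductions cannot raise our exponent for optimization, even when $k$ is much larger than $|I|$.

All lower bounds here are conditional and concern exact answers. The reductions are deterministic, so Theorems 1(a) and 2 also apply to randomized algorithms under the randomized hypotheses. For large $k$, we give a certificate but no algorithm with running time $|I|\,m^{1+o(1)}L^{O(1)}$; whether one exists remains open here. No matching algorithm for membership is claimed. Theorem 2 concerns optimization only and uses denominators of polylogarithmic bit length.

This note was prepared by an AI system and is unrefereed. Its proofs use no computation and have not been machine-checked.
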